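\documentclass[10pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\parheading}[1]{\vspace{2mm}\noindent\textit{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sym}{\mathbb{S}^{n\times n}}
\newcommand{\trace}{\mathrm{tr}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
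\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\boldeta}{\boldsymbol{\eta}}

\title{A Replacement Argument Shows That \\ Rank-One PSD Sensing Has Small Feasible Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{remark}
The guarantee proved here is Theorem~1 of \citet{Roddenberry:2020}, and \citet{Kabanava:2016} obtained a closely related one earlier.
The contribution of this manuscript is the proof.
\end{remark}

\begin{abstract}
We give a short proof that $\bigO(nr)$ random rank-one measurements confine every feasible positive semidefinite (PSD) matrix to a small ball around an approximately rank-$r$ PSD target.
The guarantee is uniform over targets and noise vectors, and its constants are explicit.
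The main step replaces the absolute values in the $\ell_1$-norm of the measurements by random signs, one at a time, and gains a fixed factor with each replacement.
The argument needs no change of coordinates, isometry or null space property, small-ball estimate, or theorem on empirical processes.
\end{abstract}

\section{Introduction}

Let $\bX_0$ be an $n\times n$ PSD matrix, observed through $m$ noisy quadratic forms $b_i=\bz_i^\top\bX_0\bz_i+\eta_i$ in random vectors $\bz_i$.
For $m$ well below $n^2$, the symmetric matrices that fit these data form an unbounded set.
The PSD matrices that fit them behave very differently.
If $\bX_0$ is close to having rank $r$ and $m$ is a large enough multiple of $nr$, all of them are close to $\bX_0$ \citep{Kabanava:2016,Roddenberry:2020}.
Recovery therefore requires no penalty on the rank or the nuclear norm.

Both of these proofs nevertheless pass through the theory of nuclear norm minimization.
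They verify a condition under which that program succeeds, and then move to random coordinates in which its objective is nearly constant on the feasible set.
We bound the feasible set directly.

\subsection{Contribution}

We prove the main theorem of \citet{Roddenberry:2020}, including full-rank targets, arbitrary noise measured in $\ell_1$, the rate $\bigO(nr)$, and a failure probability of at most $e^{-n}$.

The difficulty in any such result is to bound $\sum_i|\bz_i^\top\bH\bz_i|$ from below for all possible errors $\bH$ at once.
We do this with one observation (Lemma~\ref{lem:replace}): a matrix chosen using all measurements but one is independent of the remaining measurement, so the only thing we need to know about it is a first absolute moment.
The rest of the proof uses the inequalities of Jensen and Markov, the monotonicity of eigenvalues, and a net of the unit sphere of $\R^n$.
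All four lemmas are proved in full.

\subsection{Notation}

Bold capitals are matrices and bold lowercase letters are vectors.
The space of real symmetric $n\times n$ matrices is $\Sym$, with Frobenius, nuclear, and operator norms $\|\cdot\|_F$, $\|\cdot\|_*$, and $\|\cdot\|_\op$.
Eigenvalues are ordered as $\lambda_1\geq\dots\geq\lambda_n$.
For $\bX_0\succeq0$ and an integer $1\leq r\leq n$, we write
\[
  \tau_r(\bX_0)=\sum_{j>r}\lambda_j(\bX_0)
\]
for the spectral tail, which \citet{Roddenberry:2020} denote by $\|[\bX_0]_{-(n-r)}\|_*$.
Throughout, $\varepsilon_1,\dots,\varepsilon_m$ are independent uniform signs, independent of the sensing vectors.

\subsection{Related Work}

\parheading{Changes of Coordinates.}
\citet{Demanet:2014} and \citet{Candes:2014} used dual certificates to show that feasibility suffices for rank-one targets.
For general targets, \citet{Roddenberry:2020} whiten the sensing vectors by their sample covariance, following an idea of \citet{Bruckstein:2008}.
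They then invoke the restricted uniform boundedness theory of \citet{Cai:2015}, and use a covariance estimate to return to the original coordinates.
From this line of work we borrow the polarization identity in Lemma~\ref{lem:mean}, which \citet{Cai:2015} apply to pairs of measurements.

\parheading{The Small-Ball Method.}
\citet{Kabanava:2016} treat complex Gaussian vectors and $\ell_2$ residuals.
They also whiten, and they establish a robust null space property by the small-ball method \citep{Koltchinskii:2015,Tropp:2015}.
\citet{Huang:2026} extend this route to heavy-tailed vectors and $\ell_q$ residuals.
These arguments lead to the operator norm of $\sum_i\varepsilon_i\bz_i\bz_i^\top$, as in \citet{Tropp:2015} and \citet{Kueng:2017}.
We reach the same matrix by a shorter path and bound it by the usual net argument \citep{Vershynin:2010}.

\parheading{Negative Eigenvalues of the Error.}
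When $\bX_0$ has rank $r$, the error $\bX-\bX_0$ has at most $r$ negative eigenvalues.
This is exploited by \citet{Krahmer:2020} for $r=1$ and by \citet{Huang:2025} for general $r$.
Closest to our setup is the work of \citet{Sun:2026}, who prove uniform $\ell_1$ stability for targets of rank at most $r$.
They normalize matrices by $\E|\bz^\top\bH\bz|$ and bound this quantity from below in terms of the trace and the Frobenius norm.
We use the same normalization, and our Lemma~\ref{lem:mean} is a version of their Lemma~3.3.
They also develop a two-sided uniform deviation inequality (their Lemma~3.1), which our argument does not need.

\parheading{Comparison Inequalities.}
Lemma~\ref{lem:replace} compares a minimum of norms with a maximum of linear forms, in the spirit of \citet{Gordon:1988}.
An inequality of the same shape follows by combining symmetrization with the contraction principle \citep[Chapters~4 and~6]{Ledoux:1991}, and the idea of treating one coordinate at a time comes from the proof of that principle.
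Our contribution is a single step that does the work of both tools.
We are not aware of an earlier appearance of this step.

\section{Rank-One Matrix Sensing}

Let $\bz_1,\dots,\bz_m$ be independent copies of a random vector $\bz\in\R^n$, and define $\cZ:\Sym\to\R^m$ by $\cZ_i(\bX)=\bz_i^\top\bX\bz_i$.
A target $\bX_0\succeq0$ and a noise vector $\boldeta\in\R^m$ determine the data and the feasible set,
\begin{equation}\label{eq:feasible}
  \bb=\cZ(\bX_0)+\boldeta,
  \qquad
  F=\{\bX\succeq0:\|\cZ(\bX)-\bb\|_1\leq\|\boldeta\|_1\}.
\end{equation}
We take $\bz$ to be either uniform on the sphere of radius $\sqrt n$ or standard Gaussian.
In both cases there is a scalar $\rho\geq0$, independent of $\bz$, such that
\begin{equation}\label{eq:polar}
  \bg=\rho\bz\sim\mathcal N(0,\bI),\qquad \E\rho^2=1.
\end{equation}
For the sphere, let $n\rho^2$ be chi-squared with $n$ degrees of freedom.
For the Gaussian, let $\rho=1$.

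\subsection{The Radius of the Sphere}\label{sec:radius}

\citet{Roddenberry:2020} state their theorem for the unit sphere, but their Appendix~D takes $\E\bz\bz^\top=\bI$, which corresponds to radius $\sqrt n$.
Passing to unit vectors divides $\cZ$ by $n$, so the choice affects only the coefficient of $\|\boldeta\|_1/m$ in the error bound.

For unit vectors, that coefficient must grow with $n$.
Indeed, $\frac1m\sum_i\bz_i\bz_i^\top$ then has trace one, so some unit vector $\bu$ satisfies $\|\cZ(\bu\bu^\top)\|_1/m\leq1/n$.
With $\bX_0=0$ and $\boldeta=\cZ(\bu\bu^\top)$, the matrix $\bu\bu^\top$ is feasible and has error $1$, which forces a coefficient of at least $n$.
Even the fixed noise $\boldeta=(1,\dots,1)$ forces $\sqrt n$, since $\bI$ is then feasible for $\bX_0=0$.
We cover both readings, with an absolute constant for radius $\sqrt n$ and the optimal order $n$ for radius one.

\section{Main Result}

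\begin{theorem}\label{thm:main}
Let $1\leq r\leq n$ and $m\geq Crn$, where $C=2^{18}$.
Let the sensing vectors be i.i.d., either uniform on the sphere of radius $\sqrt n$ or standard Gaussian.
With probability at least $1-e^{-m/(Cr)}\geq1-e^{-n}$, all pairs $\bX,\bX_0\succeq0$ satisfy
\begin{equation}\label{eq:pairs}
  \|\bX-\bX_0\|_F\leq\frac\pi2\max\left\{\frac{\tau_r(\bX_0)}{\sqrt r},\ \frac{4\|\cZ(\bX-\bX_0)\|_1}{m}\right\}.
\end{equation}
On the same event, for every $\bX_0\succeq0$, every $\boldeta\in\R^m$, and every $\bX\in F$,
\begin{equation}\label{eq:main}
  \|\bX-\bX_0\|_F\leq\frac\pi2\,\frac{\tau_r(\bX_0)}{\sqrt r}+4\pi\,\frac{\|\boldeta\|_1}{m}.
\end{equation}
For the sphere of radius one, \eqref{eq:main} holds with $4\pi n$ in place of $4\pi$.
\end{theorem}

We prove this in Section~\ref{sec:proof}.
The spectral tail of a low-rank target vanishes, which gives the following.

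\begin{coro}\label{cor:lowrank}
On the event of Theorem~\ref{thm:main}, if $\rank(\bX_0)\leq r$, then $F$ lies in the Frobenius ball of radius $4\pi\|\boldeta\|_1/m$ about $\bX_0$.
If also $\boldeta=0$, then $F=\{\bX_0\}$.
\end{coro}

\begin{remark}
We have not optimized $C$.
The failure probability meets the bound $\bigO(e^{-\gamma n})$ of \citet{Roddenberry:2020}, with $\gamma=1$.
In their own settings, \citet{Kabanava:2016} and \citet{Sun:2026} obtain $\bigO(e^{-cm})$, which is better for large $r$.
We do not claim that refinement.
\end{remark}

\section{Applications}

The three applications discussed by \citet{Roddenberry:2020} all hold on the event of Theorem~\ref{thm:main}.

\parheading{Quadratic Neural Networks.}
A network with weights $\bU$ computes $\bz\mapsto\bz^\top\bU\bU^\top\bz$.
If a network of any width agrees on $\bz_1,\dots,\bz_m$ with one whose weights $\bU_0$ have rank $r$, then $\bU\bU^\top=\bU_0\bU_0^\top$ by Corollary~\ref{cor:lowrank}.

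\parheading{Phase Retrieval.}
With $r=1$ and $\bX_0=\bx_0\bx_0^\top$, a total of $Cn$ intensity measurements places every feasible matrix within $4\pi\|\boldeta\|_1/m$ of $\bx_0\bx_0^\top$.

\parheading{Covariance Estimation.}
A PSD minimizer of $\|\cZ(\bX)-\bb\|_1$ fits the data at least as well as $\bX_0$, so it belongs to $F$.
It therefore estimates a covariance matrix of any rank to the accuracy \eqref{eq:main}, without knowledge of the noise level.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We measure a symmetric matrix by the expected size of one of its measurements, and define
\begin{equation}\label{eq:T}
  N(\bH)=\E|\bz^\top\bH\bz|,
  \qquad
  T=\{\bH\in\Sym:N(\bH)=1,\ \|\bH\|_*\leq8\sqrt r\}.
\end{equation}
The set $T$ is compact, because the seminorm $N$ is continuous.
It is nonempty, because it contains $\bI/n$.
We first show that an error $\bX-\bX_0$ is either small or a multiple of an element of $T$.
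We then use the replacement argument to bound $\|\cZ(\bH)\|_1$ from below on all of $T$.

\subsection{Locating the Error}

\begin{lemma}\label{lem:mean}
Every $\bH\in\Sym$ satisfies $|\trace(\bH)|\leq N(\bH)$ and $\|\bH\|_F\leq\frac\pi2N(\bH)$.
\end{lemma}

\begin{proof}
By \eqref{eq:polar}, $N(\bH)=\E|\bg^\top\bH\bg|\geq|\E\,\bg^\top\bH\bg|=|\trace(\bH)|$.
For the second bound, rotation invariance lets us take $\bH$ diagonal.
Let $\bh$ be an independent copy of $\bg$.
The vectors $\bg_\pm=(\bg\pm\bh)/\sqrt2$ are standard Gaussian, and $2\bh^\top\bH\bg=\bg_+^\top\bH\bg_+-\bg_-^\top\bH\bg_-$.
Hence
\[
  N(\bH)\geq\E|\bh^\top\bH\bg|
  =\sqrt{2/\pi}\;\E\big\|(H_{jj}|g_j|)_{j}\big\|_2
  \geq\sqrt{2/\pi}\;\big\|(H_{jj}\,\E|g_j|)_{j}\big\|_2
  =\frac2\pi\|\bH\|_F,
\]
where the second inequality is Jensen's.
\end{proof}

The next lemma is the only place where the PSD constraint enters.

\begin{lemma}\label{lem:cone}
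Let $\bX,\bX_0\succeq0$ and $\bH=\bX-\bX_0$.
If $N(\bH)>\tau_r(\bX_0)/\sqrt r$, then $\bH/N(\bH)\in T$.
\end{lemma}

\begin{proof}
Put $\mu_j=\max\{\lambda_j(-\bH),0\}$.
The Cauchy--Schwarz inequality gives $\sum_{j\leq r}\mu_j\leq\sqrt r\|\bH\|_F$.
Since $-\bH\preceq\bX_0$ and $\bX_0\succeq0$, the min-max characterization of eigenvalues gives $\mu_j\leq\lambda_j(\bX_0)$, so that $\sum_{j>r}\mu_j\leq\tau_r(\bX_0)$.
By Lemma~\ref{lem:mean} and the hypothesis,
\begin{align*}
  \|\bH\|_*=\trace(\bH)+2\sum_j\mu_j
  &\leq\trace(\bH)+2\sqrt r\|\bH\|_F+2\tau_r(\bX_0)\\
  &\leq(1+\pi\sqrt r+2\sqrt r)\,N(\bH)\leq8\sqrt r\,N(\bH).\qedhere
\end{align*}
\end{proof}

\subsection{Replacing Absolute Values by Random Signs}

\begin{lemma}\label{lem:replace}
For every $\theta>0$,
\[
  \E\exp\Big(-\theta\min_{\bH\in T}\|\cZ(\bH)\|_1\Big)
  \leq e^{-\theta m/2}\;\E\exp\Big(\theta\max_{\bH\in T}\sum_{i=1}^m\varepsilon_i\cZ_i(\bH)\Big).
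\]
\end{lemma}

\begin{proof}
For $0\leq k\leq m$, let
\[
  \Phi_k=\E\max_{\bH\in T}\exp\Big(\theta\sum_{i\leq k}\varepsilon_i\cZ_i(\bH)-\theta\sum_{i>k}|\cZ_i(\bH)|\Big)\in(0,\infty].
\]
The claim is that $\Phi_m\geq e^{\theta m/2}\Phi_0$, so it suffices to prove $\Phi_k\geq e^{\theta/2}\Phi_{k-1}$ for each $k\geq1$.

Fix the values of $(\bz_i,\varepsilon_i)$ for all $i\neq k$, and collect their contribution in
\[
  w(\bH)=\exp\Big(\theta\sum_{i<k}\varepsilon_i\cZ_i(\bH)-\theta\sum_{i>k}|\cZ_i(\bH)|\Big).
\]
Choose a maximizer $\bH^\star$ of $w$ on $T$.
This matrix does not depend on $\bz_k$.
We must compare
\[
  M=\max_{\bH\in T}w(\bH)e^{-\theta|\cZ_k(\bH)|}
  \qquad\text{and}\qquad
  M_\pm=\max_{\bH\in T}w(\bH)e^{\pm\theta\cZ_k(\bH)}.
\]
Both $M_+$ and $M_-$ are at least $M$, and evaluating at $\bH^\star$ shows that one of them is at least $w(\bH^\star)e^{\theta|\cZ_k(\bH^\star)|}$.
Therefore
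\begin{equation}\label{eq:step}
  M_++M_-\geq M+w(\bH^\star)\,e^{\theta|\cZ_k(\bH^\star)|}.
\end{equation}
Write $\E_k$ for the expectation over $\bz_k$.
Jensen's inequality gives $\E_ke^{\theta|\cZ_k(\bH^\star)|}\geq e^{\theta N(\bH^\star)}=e^\theta$.
Also $M\leq w(\bH^\star)$ for every $\bz_k$, so $\E_kM\leq w(\bH^\star)$.
It follows that
\[
  \E_k\frac{M_++M_-}2\geq\frac{1+e^\theta}2\,\E_kM\geq e^{\theta/2}\,\E_kM.
\]
Integrating over the fixed variables turns the left side into $\Phi_k$ and the right side into $e^{\theta/2}\Phi_{k-1}$.
\end{proof}

\subsection{A Lower Bound on $T$}

The signed sum in Lemma~\ref{lem:replace} is linear in $\bH$.
With $\bS=\sum_{i=1}^m\varepsilon_i\bz_i\bz_i^\top$, every $\bH\in T$ satisfies
\begin{equation}\label{eq:duality}
  \sum_{i=1}^m\varepsilon_i\cZ_i(\bH)=\trace(\bS\bH)\leq\|\bS\|_\op\|\bH\|_*\leq8\sqrt r\,\|\bS\|_\op.
\end{equation}
The following estimate is standard, and its short proof is in Appendix~\ref{app:net}.

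\begin{lemma}\label{lem:net}
For $0\leq s\leq1/8$, we have $\E\exp(s\|\bS\|_\op)\leq\exp(3n+16s^2m)$.
\end{lemma}

\begin{prop}\label{prop:lower}
If $m\geq Crn$, then $\min_{\bH\in T}\|\cZ(\bH)\|_1>m/4$ with probability at least $1-e^{-m/(Cr)}$.
\end{prop}

\begin{proof}
Take $\theta=2^{-13}/r$ and $s=8\sqrt r\,\theta=2^{-10}/\sqrt r$.
Markov's inequality, Lemma~\ref{lem:replace}, and \eqref{eq:duality} give the first bound below, and Lemma~\ref{lem:net} gives the second:
\[
  \Prob\Big(\min_{\bH\in T}\|\cZ(\bH)\|_1\leq\frac m4\Big)
  \leq e^{\theta m/4}\,e^{-\theta m/2}\,\E e^{s\|\bS\|_\op}
  \leq\exp\Big(3n-\frac{m}{2^{15}r}+\frac{m}{2^{16}r}\Big).
\]
The exponent equals $3n-4m/(Cr)$, which is at most $-m/(Cr)$.
\end{proof}

\subsection{Concluding the Proof}

Work on the event of Proposition~\ref{prop:lower}, which depends only on the sensing vectors.
Let $\bX,\bX_0\succeq0$ and $\bH=\bX-\bX_0$.
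By Lemma~\ref{lem:cone}, either $N(\bH)\leq\tau_r(\bX_0)/\sqrt r$ or $\bH/N(\bH)\in T$.
In the second case, $N(\bH)\leq4\|\cZ(\bH)\|_1/m$.
Since $\|\bH\|_F\leq\frac\pi2N(\bH)$, this proves \eqref{eq:pairs}.

If $\bX\in F$, then $\|\cZ(\bH)\|_1\leq\|\cZ(\bX)-\bb\|_1+\|\boldeta\|_1\leq2\|\boldeta\|_1$, and \eqref{eq:main} follows.
For unit sensing vectors, apply \eqref{eq:pairs} to the vectors $\sqrt n\,\bz_i$, whose sensing map is $n\cZ$.
\hfill$\blacksquare$

\begin{remark}
The small-ball route also needs a bound on $\|\bS\|_\op$.
To reach it, that route uses a Paley--Zygmund estimate with higher moments of $\bz^\top\bH\bz$, a truncation, the bounded differences inequality, symmetrization, and contraction.
Here these are replaced by the first moment in Lemma~\ref{lem:mean} and the pointwise inequality \eqref{eq:step}.
The null space theory and the whitening are replaced by Lemma~\ref{lem:cone}.
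In particular, $N$ already controls the trace of the error, so the sample covariance never has to be estimated or inverted.
\end{remark}

\section{Conclusion}

Two facts account for the small feasible sets in rank-one PSD sensing.
First, the PSD constraint forces any error that is large compared with the spectral tail to have nuclear norm at most $8\sqrt r$ times the expected size of its measurements.
Second, once $m\geq Crn$, with high probability every such matrix has measurements whose $\ell_1$-norm is at least a quarter of its expectation.
The first fact is a comparison of eigenvalues, and the second follows by exchanging absolute values for random signs one measurement at a time.

\appendix

\section{Proof of Lemma~\ref{lem:net}}\label{app:net}

Let $\cU$ be a maximal set of unit vectors with pairwise distances greater than $1/4$.
The balls of radius $1/8$ about its points are disjoint and lie in a ball of radius $9/8$, so $|\cU|\leq9^n$.
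Take a unit vector $\bv$ with $|\bv^\top\bS\bv|=\|\bS\|_\op$.
By maximality, some $\bu\in\cU$ is within $1/4$ of $\bv$, and then $|\bv^\top\bS\bv-\bu^\top\bS\bu|=|(\bv-\bu)^\top\bS(\bv+\bu)|\leq\|\bS\|_\op/2$.
Thus $\|\bS\|_\op\leq2\max_{\bu\in\cU}|\bu^\top\bS\bu|$.
With $t=2s\leq1/4$, independence gives
\[
  \E e^{s\|\bS\|_\op}
  \leq\sum_{\bu\in\cU}\E\big(e^{t\bu^\top\bS\bu}+e^{-t\bu^\top\bS\bu}\big)
  =2\sum_{\bu\in\cU}\Big(\E\cosh\big(t(\bu^\top\bz)^2\big)\Big)^m.
\]
By \eqref{eq:polar} and Jensen's inequality in the variable $\rho^2$,
\[
  \E\cosh\big(t(\bu^\top\bz)^2\big)
  \leq\E\cosh\big(t(\bu^\top\bg)^2\big)
  =\frac{(1-2t)^{-1/2}+(1+2t)^{-1/2}}2
  \leq(1-4t^2)^{-1/2}\leq e^{4t^2}.
\]
The last two steps use the concavity of the square root and the bound $1-x\geq e^{-2x}$ on $[0,1/2]$.
Since $4t^2=16s^2$ and $2\cdot9^n\leq e^{3n}$, the lemma follows.
\hfill$\square$

\end{document}
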